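# A Sufficiency Theorem for Semantic-Sampling Confidence in Open-Ended Question Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based confidence scores a language model's answer by how often repeated generations agree with it. The Sem-ECE framework of Wang et al. studies the vote share, its held-out version, and the margin over the runner-up. We ask when such scores are *sufficient*, meaning that the rest of the answer histogram says nothing more about correctness.

We answer this for every population of questions, every correctness labelling, and every fixed number $r$ of leading counts. Suppose that some questions have at least $r+2$ possible answers. Sufficiency at all sampling budgets then holds in exactly two cases, both concerning the questions with more than $r$ possible answers. Either votes are unrelated to correctness, or the answer probabilities follow a Pitman–Yor law and an answer's chance of being correct depends only on its own probability.

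If each question has infinitely many possible answers, exactly one of them correct, then **sufficiency forces perfect calibration**. For analytic populations with a fixed number of answers, the excess Brier score at budget $n$ is either identically zero or at least of order $n^{-2}$, and this order is attained.

## 1 Introduction

Self-consistency turns repeated generations into a confidence score: sample $n$ answers, group them by meaning, and report the share of the largest group [1, 2, 3]. It requires no access to logits. It also discards most of what was observed. The histograms $(4,2,2,2)$ and $(4,2,1,1,1,1)$ have the same vote share and the same margin, although the dissent is more organized in the first.

Wang et al. [1] analyze the *bias* of two such scores, the same-sample frequency Sem$_1$ and the held-out frequency Sem$_2$. They describe both biases through the top two answer probabilities, and propose the gap between the scores as a diagnostic of difficulty. This leaves the question of what *information* the scores retain. Recalibration can correct a bias, but it cannot recover anything that was discarded.

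We determine exactly when nothing is discarded. The evaluator receives Sem$_2$ and the $r$ largest counts, and we make no modelling assumption about the answer distributions or their relation to the truth. There are three results.

1. Sufficiency is possible only for uninformative votes or Pitman–Yor populations. In these cases the vote share alone suffices on every histogram with more than $r$ classes (Theorem 5.1).
2. With infinitely many possible answers and exactly one correct, sufficiency implies that the oracle calibration error of [1] is zero (Theorem 5.2). In that setting, the scores lose information whenever there is miscalibration to measure.
3. Under analytic regularity, insufficiency has a cost of order at least $n^{-2}$ (Theorem 5.3).

## 2 Related Work

*Sampling-based confidence.* Lyu et al. [3] compare vote share, margin and entropy empirically, and Kuhn et al. [4] use the entropy of semantic classes. Ding [5] finds that agreement predicts correctness only weakly. Gui et al. [6] point out that voting accuracy depends on how the wrong answers agree. We measure lost information by the grouping loss of Kull and Flach [7]; see also [8].

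*Sufficientness postulates.* Johnson [9] characterized symmetric Dirichlet priors by requiring that the chance of seeing a class again depend only on its count and the sample size. Zabell [10] obtained the Pitman–Yor family by adding a postulate for new classes. Related characterizations appear in [11, 12, 13].

The closest result is that of Gnedin, Haulk and Pitman [14]. Delete the class of a randomly chosen sample, and suppose that the remaining partition, given its size, does not depend on the size of the deleted class. They show that, apart from limiting and exceptional cases, the law is Pitman–Yor.

These results constrain the law of the samples directly, and they constrain every class. Our hypothesis concerns an arbitrary unobserved label, applies only to the winning class, and allows dependence on $r$ counts. The special case $r=1$, $Y_q=\pi_q$ of Theorem 5.1 recovers the theorem of [14] for discrete distributions. (They also allow a continuous component, which cannot arise for strings.) Step 5 of our proof adapts the classical algebra of [9–12]. The reduction from labels to that algebra, and the consequence for calibration, are new to our knowledge.

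## 3 Preliminaries

**Population.** A question $q\sim\mathcal Q$ determines a distribution $\pi_q$ on semantic classes. Let $K_q\le\infty$ be the number of classes of positive probability, and let $K:=\operatorname{ess\,sup}K_q$. All sums over classes are restricted to those of positive probability. Write $\pi_q^\downarrow$ for the probabilities in decreasing order. Class $k$ has a correctness label $Y_q(k)\in[0,1]$. The setting of [1] has finite $K_q$ and binary labels.

**Samples and histograms.** Given $q$, draw $Z_1,Z_2,\dots$ independently from $\pi_q$. Let $\Pi_n$ be the partition of $\{1,\dots,n\}$ by class. The *histogram* $\hat\nu$ lists its block sizes in decreasing order. The deployed answer $\hat z$ is the most frequent class, with ties broken by first appearance, and $\hat a:=Y_q(\hat z)$.

A *composition* of $n$ is a list $\nu=(\nu_1,\dots,\nu_k)$ of positive integers with sum $n$. Define
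$$
p(\nu):=\mathbb E\sum_{i_1,\dots,i_k}\prod_{l=1}^k\pi_{q,i_l}^{\nu_l},
\qquad
y(\nu):=\mathbb E\sum_{i_1,\dots,i_k}Y_q(i_1)\prod_{l=1}^k\pi_{q,i_l}^{\nu_l},
$$
where the sums run over distinct classes. Then $p(\nu)$ is the probability of any one partition with block sizes $\nu$. It is positive exactly when $k\le K$.

Given that partition, the block listed first has expected label
$$\eta(\nu):=y(\nu)/p(\nu).$$
The function $p$ is symmetric, while $y$ and $\eta$ are symmetric in all entries but the first. In particular, $\mathbb E[\hat a\mid\Pi_n]=\eta(\hat\nu)$.

**Oracle calibration.** Put
$$X:=\pi_{q,Z_1},\qquad H:=\mathbb E\big[Y_q(Z_1)\mid X,\pi_q^\downarrow\big].$$
The model is *perfectly calibrated* if $H=X$ almost surely. This says that, given all the ranked probabilities, a class of probability $x$ is correct with probability $x$.

As in [1], $\mathrm{ECE}(c,a):=\sum_\ell|\mathbb E[(a-c)\mathbf 1\{c\in\mathcal I_\ell\}]|$ for fixed bins $\mathcal I_\ell$. The oracle error is $\mathrm{ECE}^\star:=\mathrm{ECE}(c_q^\star,Y_q(z_q^\star))$, where $z_q^\star$ is the mode of $\pi_q$ and $c_q^\star$ is its probability.

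**Pitman–Yor laws.** The parameters satisfy either $0\le\alpha<1$ and $\theta>-\alpha$, or $\alpha<0$ and $\theta=-K\alpha$ for an integer $K$. We write $\pi_q^\downarrow\sim\mathrm{PD}(\alpha,\theta)$ if
$$
p(\nu)=\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)_{n-1}}\prod_{i=1}^k(1-\alpha)_{\nu_i-1},\tag{1}
$$
where $(x)_t$ is the rising factorial. The first range has $K_q=\infty$. The second is a ranked symmetric Dirichlet law on $K$ classes.

We use two standard facts, both stated in [14, Section 2]. First, $p$ determines the law of $\pi_q^\downarrow$ [15]. Second, under (1) the probabilities in order of appearance are $P_i=W_i\prod_{j<i}(1-W_j)$, with independent $W_i\sim\mathrm{Beta}(1-\alpha,\theta+i\alpha)$ and with $W_K=1$ when $K$ is finite [16].

## 4 A Sufficiency Framework for Sampling-Based Confidence

### 4.1 The leading-count summary

We compute the two scores as in the experiments of [1], for a budget $n\ge2$. The Sem$_1$ confidence is $\hat c_1:=\hat\nu_1/n$.

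For Sem$_2$, choose a uniformly random selection block of $\lfloor n/2\rfloor$ samples. Find its most frequent class, again breaking ties by first appearance, and record that class's frequency among the other samples. The average over a fixed number $R$ of independent splits is $\hat c_2$.

Padding the histogram with zeros, define
$$T_{n,r}:=(\hat\nu_1,\dots,\hat\nu_r,\hat c_2).$$
Already $T_{n,2}$ determines both scores, their gap, the empirical margin and the empirical top-two mass.

### 4.2 Information loss

The best prediction of $\hat a$ from $T_{n,r}$ has excess Brier score
$$
L_{n,r}:=\mathbb E\big(\hat a-\mathbb E[\hat a\mid T_{n,r}]\big)^2-\mathbb E\big(\hat a-\eta(\hat\nu)\big)^2
=\min_F\mathbb E\big(\eta(\hat\nu)-F(T_{n,r})\big)^2 .
$$
The equality holds because $T_{n,r}$ is a function of $\Pi_n$ and the independent splits. We call the summary *sufficient at budget $n$* if $L_{n,r}=0$.

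If $K\le r+1$, the summary determines the histogram and is always sufficient. We therefore assume $K\ge r+2$.

## 5 Theoretical Analysis

Section 5.1 classifies the populations with zero loss. Section 5.2 specializes to questions with one correct answer, and Section 5.3 bounds the loss when it is nonzero. The proofs are in Appendix A.

### 5.1 Classification

**Theorem 5.1 (Sufficiency of leading counts).** *Let $r\ge1$ and $K\ge r+2$. The following are equivalent.*

*(i) $L_{n,r}=0$ for every $n$.*

*(ii) $L_{n,r}=0$ on a set of budgets with $\sum 1/n=\infty$.*

*(iii) $L_{n,r}^{1/n}\to0$.*

*(iv) Conditionally on $K_q>r$, one of the following holds:*

- *(A) $H$ is almost surely constant.*
- *(B) $\pi_q^\downarrow\sim\mathrm{PD}(\alpha,\theta)$, and $H=g(X)$ for a measurable $g:[0,1]\to[0,1]$.*

*In case (B), every histogram with more than $r$ classes satisfies*
$$
\mathbb E[\hat a\mid\hat\nu]=\mathbb E\,g(B),\qquad B\sim\mathrm{Beta}(\hat\nu_1-\alpha,\;n-\hat\nu_1+\theta+\alpha).\tag{2}
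$$

In case (A), votes say nothing about correctness. In every other case, an assumption about the winner's *label* determines the law of the *answer probabilities* up to two parameters.

The theorem also rules out a gradual hierarchy of summaries. Suppose that all questions have more than $r$ classes. Then either $\hat c_1$ alone is sufficient at every budget, or adding $\hat c_2$ and the next $r-1$ counts still loses information. In the second case, information is lost at all budgets outside a set with finite reciprocal sum.

### 5.2 Sufficiency Forces Calibration

Now suppose that $\sum_kY_q(k)=1$. For binary labels, this means that exactly one class is correct and that the model gives it positive probability, however small. Untruncated softmax sampling guarantees the positivity.

**Theorem 5.2 (One correct answer).** *Suppose that $\sum_kY_q(k)=1$ and $K_q\ge r+2$ almost surely. The conditions of Theorem 5.1 hold if and only if $K_q=K$ almost surely and one of the following holds:*

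*(a) $K=\infty$, $\pi_q^\downarrow\sim\mathrm{PD}(\alpha,\theta)$, and the model is perfectly calibrated.*

*(b) $K<\infty$, $H=bX+(1-b)/K$ for a constant $b$, and either $b=0$ or $\pi_q^\downarrow$ is ranked symmetric Dirichlet.*

*In case (a), for every choice of bins,*
$$
\mathrm{ECE}^\star=0,\qquad
\mathbb E[\hat a\mid\hat\nu]=\frac{n\hat c_1-\alpha}{n+\theta},\qquad
\mathrm{ECE}(\hat c_1,\hat a)=\frac{\alpha+\theta\,\mathbb E\hat c_1}{n+\theta}.\tag{3}
$$

Thus, with infinitely many possible answers, $\mathrm{ECE}^\star>0$ implies that no fixed number of leading counts is sufficient. With finitely many, sufficiency already fails if the number of possible answers varies between questions.

In case (a), the optimal correction for the winner's curse is affine in the vote share and ignores the margin. This is compatible with the margin-dependent biases of [1], which condition on the question, whereas (3) conditions on the observed sample. Dawid [17] discusses this distinction for selection problems in general.

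### 5.3 The Size of the Loss

By Theorem 5.1(iii), a loss that is not identically zero exceeds $e^{-Cn}$ infinitely often, for some $C$. Section 6 shows that exponential decay can occur. Regularity gives a much larger lower bound.

Suppose that $K_q=K<\infty$ almost surely, and number the classes in uniformly random order. Call the population *analytic* if $\pi_q$ has a positive real-analytic density $\rho$ on the open simplex and $h(x):=\mathbb E[Y_q(1)\mid\pi_q=x]$ is real-analytic there.

**Theorem 5.3 (Gap theorem).** *For an analytic population with $K\ge r+2$, either $L_{n,r}=0$ for all $n$, or*
$$\liminf_{n\to\infty}n^2L_{n,r}>0 .$$
*If $h(x)=x_1$ and $\rho$ is Lipschitz and bounded away from zero, then $L_{n,r}=O(n^{-2})$.*

For example, a perfectly calibrated model with $\rho(x)\propto1+\sum_ix_i^2$ has $L_{n,r}\asymp n^{-2}$ for every $r\le K-2$.

## 6 Examples

**One tail statistic can succeed where all leading counts fail.** Reweight $\mathrm{PD}(0,\theta)$ by $\sum_k\pi_k^2$, and choose the correct class with probability proportional to $\pi_k^2$. This model is underconfident.

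Let $p_0$ denote (1) at $(0,\theta)$, and let $e_i$ be the $i$th unit vector. Up to a common constant,
$$y(\nu)=p_0(\nu+2e_1),\qquad p(\nu)=\sum_ip_0(\nu+2e_i)+p_0(\nu,2).$$
Hence
$$\eta(\nu)=\frac{\nu_1(\nu_1+1)}{\theta+\sum_i\nu_i(\nu_i+1)} .$$
The vote share and the pairwise agreement rate are jointly sufficient. By Theorem 5.2, no leading-count summary is. For $\theta=1$, the two histograms in the introduction have accuracies $20/39$ and $20/35$.

**Exponentially small loss.** Let all questions share one distribution on $K\ge r+2$ classes, with $K$ finite, and let its unique mode be the only correct class. Neither (A) nor (B) holds. Yet $L_{n,r}\le\Pr(\hat z\ne z_q^\star)$, which decays exponentially. So (iii) cannot be weakened to exponential decay.

**The correct answer must be possible.** Start from Theorem 5.2(a), and set all labels to zero on an independent fraction $1-b$ of the questions. Then $H=bX$. The vote share remains sufficient although the model is overconfident, so Theorem 5.2 needs its assumption on the labels.

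## 7 Conclusion

We classified the populations for which the leading counts of a semantic histogram carry all its information about correctness. Informative examples are Pitman–Yor. With infinitely many possible answers, exactly one of them correct, they are also perfectly calibrated.

These results concern exact sufficiency and asymptotic orders. The constants depend on the population, and we make no claim about the size of the loss for a particular language model. We also leave open the classification for summaries that include the entropy or the number of observed classes.

## A Proofs

### A.1 Auxiliary lemmas

Call $d(1),d(2),\dots$ a *moment sequence* if $d(a)=\int x^{a-1}\sigma(dx)$ for a finite signed measure $\sigma$ on $(0,1]$. Moment sequences are closed under linear combinations and under the shift $a\mapsto a+1$. They are also closed under products, by multiplicative convolution of the measures. By their definitions, $p(\nu)$ and $y(\nu)$ are moment sequences in each entry of $\nu$ separately.

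**Lemma A.1.** *A moment sequence $d$ is identically zero if it vanishes on a set with $\sum1/a=\infty$, or if $|d(a)|^{1/a}\to0$.*

*Proof.* The first assertion is the usual argument for Müntz's theorem. The function $z\mapsto\int x^{z-1}\sigma(dx)$ is bounded and continuous on $\operatorname{Re}z\ge1$ and holomorphic in the interior. Its zeros violate the Blaschke condition, so it vanishes.

For the second, the Cauchy transform $\int(w-x)^{-1}\sigma(dx)$ equals $\sum_ad(a)w^{-a}$ when $|w|>1$. This series extends it holomorphically to $\mathbb C\setminus\{0\}$. Stieltjes inversion gives $\sigma=0$ on $(0,1]$. ∎

For a histogram $\nu$, let $\epsilon(\nu)$ be the probability, given $\hat\nu=\nu$, that one of the $R$ selection blocks chooses a class other than $\hat z$. It is zero if $n-\nu_1<\lfloor n/2\rfloor/2$.

**Lemma A.2.** *Let $\nu\ne\nu'$ be possible histograms of size $n$ with the same $r$ leading counts. For every $F$,*
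$$
\mathbb E\big[(\eta(\hat\nu)-F(T_{n,r}))^2;\ \hat\nu\in\{\nu,\nu'\}\big]
\ge\tfrac12\min\{\Pr(\hat\nu=\nu),\Pr(\hat\nu=\nu')\}\,\big(1-\epsilon(\nu)-\epsilon(\nu')\big)\big(\eta(\nu)-\eta(\nu')\big)^2 .
$$

*Proof.* Given $\Pi_n$, the held-out counts of $\hat z$ in the $R$ splits are independent hypergeometric variables. Their law depends only on $n$ and $\hat\nu_1$. The conditional laws of $T_{n,r}$ given $\nu$ and given $\nu'$ are therefore within total variation $\epsilon(\nu)+\epsilon(\nu')$. On their common part, apply $(u-t)^2+(v-t)^2\ge(u-v)^2/2$. ∎

**Lemma A.3.** *Let $\nu^{(n)}$ list the block sizes of $\Pi_n$ in order of appearance. Then*
$$
\eta(\nu^{(n)})=\mathbb E[H\mid\Pi_n]\to H\ \text{ a.s.},
\qquad
\mathbb E[X^t\mid\Pi_n]=\frac{p(\nu^{(n)}+te_1)}{p(\nu^{(n)})}\quad(t=1,2,\dots).
$$

*Proof.* Given $(q,Z_1)$, the law of $(\Pi_n)_{n\ge1}$ depends only on $(X,\pi_q^\downarrow)$. Hence $\mathbb E[Y_q(Z_1)\mid X,\pi_q^\downarrow,\Pi_n]=H$, which gives the first equality.

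By the strong law, $X$ and $\pi_q^\downarrow$ are almost surely functions of $(\Pi_n)_{n\ge1}$. Martingale convergence gives the limit. Finally, both sides of the last identity are the conditional probability that the next $t$ samples equal $Z_1$. ∎

### A.2 Proof of Theorem 5.1

Call a composition *admissible* if its number of entries $k$ satisfies $r+1\le k\le K$. Such compositions arise only when $K_q>r$. Conditioning on that event multiplies $p$ and $y$ on admissible compositions by a common constant. It changes neither $\eta$ on those compositions nor $H$ on that event.

**(iv) implies (i).** In case (A), Lemma A.3 shows that $\eta$ is constant on admissible compositions. In case (B), the lemma and (1) give
$$\mathbb E[X^t\mid\Pi_n]=\frac{(\nu_1-\alpha)_t}{(n+\theta)_t}$$
whenever $\nu=\nu^{(n)}$ is admissible. These are the moments of the beta law in (2), so (2) holds.

In both cases, $\eta$ depends only on $(n,\nu_1)$ for admissible $\nu$. Any other histogram is determined by its $r$ leading counts, and is recognized by the fact that they sum to $n$. Thus $L_{n,r}=0$.

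Clearly (i) implies (ii) and (iii). We now assume (ii) or (iii) and prove (iv).

**Step 1: From the winner to every class.** Let $\lambda,\lambda'$ be compositions of the same $j\ge1$, each with at most $K-r$ entries. For $m=(m_1,\dots,m_r)$, put
$$D(m):=y(m,\lambda)\,p(m,\lambda')-y(m,\lambda')\,p(m,\lambda).$$

Fix $m_2,\dots,m_r\ge j$, and let $n=j+\sum_im_i$. For large $m_1$, the histograms of $(m,\lambda)$ and $(m,\lambda')$ have the same $r$ leading counts, and both have $\epsilon=0$. A histogram $\nu$ has probability at least $p(\nu)$, and $p\le1$. Lemma A.2 therefore gives
$$D(m)^2\le2L_{n,r}.$$

As a function of $m_1$, $D$ is a moment sequence. Under either (ii) or (iii), Lemma A.1 shows that it vanishes for every $m_1\ge1$. Now apply Lemma A.1 to $m_2,\dots,m_r$ in turn, using each time that $D$ vanishes when that variable is at least $j$. We obtain
$$
\eta(m,\lambda)=\eta(m,\lambda')\qquad\text{for all }m_1,\dots,m_r\ge1.\tag{4}
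$$
The entries of $m$ no longer need to be the largest ones.

**Step 2: From $r$ counts to one.** Let $(a,\kappa)$ be admissible, where $\kappa$ has total $j$. By (4) and symmetry, $\eta(a,\kappa)$ is unchanged by the following move: keep any $r-1$ entries of $\kappa$, and replace the others by a composition of the same total with at most $K-r$ entries.

One move reduces $\kappa$ to exactly $r$ entries. Suppose that two of these are $b,c\ge2$. Split $c$ into $(1,c-1)$, which is allowed because $K-r\ge2$. Then merge $c-1$ with $b$. Repeating this brings $\kappa$ to $(j-r+1,1,\dots,1)$. Hence there is a function $f$ such that
$$\eta(a,\kappa)=f(a,j)\qquad(a\ge1,\ j\ge r)$$
on all admissible compositions. From now on, condition on $K_q>r$.

**Step 3: The label depends only on the class's own probability.** Almost surely, $\nu^{(n)}$ is eventually admissible. Lemma A.3 gives
$$H=\lim_nf(a_n,n-a_n),\qquad a_n:=\#\{i\le n:Z_i=Z_1\}.$$
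Given $(X,\pi_q^\downarrow)$, the law of the sequence $(a_n)$ depends only on $X$. Taking conditional expectations yields $H=g(X)$ for a measurable $g$.

If $f$ is constant, then (A) holds. Assume from now on that it is not.

**Step 4: From labels to the next sample.** Both $p$ and $y$ satisfy the addition rule $u(\nu)=\sum_iu(\nu+e_i)+u(\nu,1)$. For admissible $(a,\kappa)$, this gives
$$
f(a,j)\,p(a,\kappa)=f(a+1,j)\,p(a+1,\kappa)+f(a,j+1)\big[p(a,\kappa)-p(a+1,\kappa)\big],\tag{5}
$$
and the bracket is positive.

We first show that no row $f(\cdot,j)$ is constant. If $f(\cdot,j)\equiv c$, then (5) gives $f(\cdot,j+1)\equiv c$. Conversely, suppose that $f(\cdot,j+1)\equiv c$ with $j\ge r$. Then (5) says that $(f(a,j)-c)\,p(a,\kappa)$ does not depend on $a$. Since $\kappa$ is nonempty, $p(a,\kappa)\to0$ as $a\to\infty$ by dominated convergence. Hence $f(\cdot,j)\equiv c$. One constant row would thus make $f$ constant.

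Fix $j$, and let $A:=\{a:f(a+1,j)\ne f(a,j)\}$. Its complement is the zero set of the nonzero moment sequence
$$y(a+1,\kappa)\,p(a,\kappa)-y(a,\kappa)\,p(a+1,\kappa).$$
By Lemma A.1 the complement has finite reciprocal sum, so $\sum_{a\in A}1/a=\infty$.

For $a\in A$, equation (5) forces $f(a+1,j)\ne f(a,j+1)$, and therefore
$$\frac{p(a+1,\kappa)}{p(a,\kappa)}=\frac{f(a,j)-f(a,j+1)}{f(a+1,j)-f(a,j+1)} .$$
The right side depends on $\kappa$ only through $j$. For two choices $\kappa,\kappa'$ with total $j$, the moment sequence
$$p(a+1,\kappa)\,p(a,\kappa')-p(a,\kappa)\,p(a+1,\kappa')$$
thus vanishes on $A$, and hence everywhere. By the symmetry of $p$, there are positive numbers $s(a,n)$, for $1\le a\le n-r$, such that
$$p(\nu+e_i)=s(\nu_i,n)\,p(\nu)$$
for every admissible composition $\nu$ of $n$ and every $i$.

**Step 5: Solving for the prediction rule.** For $1\le a\le n-r$, some admissible composition $\nu$ of $n$ begins with $(a,1)$. Computing $p(\nu+e_1+e_2)$ in the two possible orders gives
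$$s(a,n)\,s(1,n+1)=s(1,n)\,s(a,n+1).$$
Hence $s(a,n)=w(a)c_n$, where $c_n:=s(1,n)$, $w>0$ and $w(1)=1$.

Let $1^k$ denote $k$ entries equal to one. Growing an admissible $\nu$ from $1^k$ gives
$$p(\nu)=p(1^k)\,c_k\cdots c_{n-1}\prod_i\prod_{b<\nu_i}w(b).$$
It follows that $p(\nu,1)=t_kc_n\,p(\nu)$, where $t_k:=p(1^{k+1})/(c_k\,p(1^k))$. The addition rule becomes
$$1/c_n=\sum_iw(\nu_i)+t_k .$$

Compare $(a+1,1,\dots,1)$ with $(a,2,1,\dots,1)$, both with $r+1$ entries. This shows that $w(a+1)-w(a)$ is a constant $\beta$, and $\beta\ge0$ because $w>0$. Therefore
$$1/c_n-\beta n=(1-\beta)k+t_k$$
for all admissible lengths $k$ and all $n\ge k$. Both sides must equal a constant $\gamma$.

If $\beta=0$, then $s\equiv1/\gamma$. Lemma A.3 gives $X=1/\gamma$ almost surely, so $H=g(X)$ is constant and (A) holds.

If $\beta>0$, put $\alpha:=1-1/\beta<1$ and $\theta:=\gamma/\beta$. Then $r+1+\theta>0$, and
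$$s(a,n)=\frac{a-\alpha}{n+\theta},\qquad t_kc_n=\frac{\theta+k\alpha}{n+\theta}.$$
Thus, for admissible $\nu$,
$$
p(\nu)=\frac{u_k}{\Gamma(n+\theta)}\prod_i(1-\alpha)_{\nu_i-1},
\qquad u_k>0,\quad u_{k+1}=(\theta+k\alpha)u_k .\tag{6}
$$

**Step 6: Compositions with at most $r$ entries.** We extend (6) by downward induction. Let $1\le k\le r$. Suppose that (6) holds for $k+1$ entries and that $k+1+\theta>0$.

Let $\nu$ be a composition of $n$ with $k$ entries. Since $K_q>r$, another class eventually appears. Summing over the number $t$ of further samples drawn before it does,
$$
p(\nu)=u_{k+1}\prod_i(1-\alpha)_{\nu_i-1}\sum_{t\ge0}\frac{(n-k\alpha)_t}{\Gamma(n+t+1+\theta)} .
$$
Here the factor $(n-k\alpha)_t$ comes from summing the weights $\nu_i-\alpha$ over the existing classes at each step.

The terms are positive and of order $t^{-1-\theta-k\alpha}$. Finiteness forces $\theta+k\alpha>0$, and hence $k+\theta>0$. Put $v_t:=(n-k\alpha)_t/\Gamma(n+t+\theta)$. The $t$th term equals $(v_t-v_{t+1})/(\theta+k\alpha)$, and $v_t\to0$. The series therefore sums to $1/((\theta+k\alpha)\Gamma(n+\theta))$, which proves (6) for $k$ entries.

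The normalization $p(1)=1$ now gives (1). Moreover, $\theta+k\alpha>0$ for $1\le k<K$, and $\theta+K\alpha=0$ if $K$ is finite. These conditions give exactly the two parameter ranges of Section 3. Hence $\pi_q^\downarrow\sim\mathrm{PD}(\alpha,\theta)$. Together with Step 3, this proves (B). ∎

### A.3 Proof of Theorem 5.2

Each of (a) and (b) is an instance of (A) or (B). Conversely, assume (A) or (B), so that $H=g(X)$. Since $\mathbb E[Y_q(Z_1)/X\mid q]=\sum_kY_q(k)=1$, conditioning on $\pi_q^\downarrow$ gives
$$
\sum_kg(\pi_{q,k})=\mathbb E[H/X\mid\pi_q^\downarrow]=1\quad\text{a.s.}\tag{7}
$$

In case (A), $g$ is a constant $c$, and (7) says that $cK_q=1$. Thus $K_q$ is a finite constant, and (b) holds with $b=0$.

In case (B), $K_q=K\ge3$ almost surely. By stick-breaking, $(P_1,P_2)$ has a positive density on the triangle $\{x,x'>0,\ x+x'<1\}$. It is also independent of the normalized remainder $(P_i/(1-P_1-P_2))_{i\ge3}$. Averaging (7) over that remainder gives a bounded measurable $\psi$ such that
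$$g(x)+g(x')=\psi(x+x')$$
almost everywhere on the triangle.

Apply $\partial_x-\partial_{x'}$ in the sense of distributions. We get $g'(x)=g'(x')$ on every rectangle $(0,1-\delta)\times(0,\delta)$, so $g'$ is constant. Thus $g(x)=bx+c$ almost everywhere.

Every $P_i$ has a density, so (7) becomes $\sum_i(bP_i+c)=1$. If $K$ is finite, then $c=(1-b)/K$, which is (b). If $K=\infty$, then $c=0$ and $b=1$, which is (a).

It remains to prove (3). In case (a) the mode is almost surely unique, since any two of the $P_i$ have a joint density. For bounded measurable $\phi$,
$$
\mathbb E\big[(Y_q(z_q^\star)-c_q^\star)\phi(c_q^\star)\big]
=\mathbb E\Big[(H-X)\,\mathbf 1\{X=c_q^\star\}\frac{\phi(c_q^\star)}{c_q^\star}\Big]=0 .
$$
Hence $\mathrm{ECE}^\star=0$. The second formula in (3) is (2) with $g(x)=x$. Its derivation applies to all histograms here, because the whole population is $\mathrm{PD}(\alpha,\theta)$. Finally,
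$$\hat c_1-\mathbb E[\hat a\mid\hat\nu]=\frac{\alpha+\theta\hat c_1}{n+\theta}>0 .$$
All bins therefore contribute with the same sign, and summing over them gives the third formula. ∎

### A.4 Proof of Theorem 5.3

**Posterior expansion.** Pad $\nu$ with zeros to length $K$, and let $V\sim\mathrm{Dirichlet}(\nu_1+1,\dots,\nu_K+1)$. By exchangeability of the classes,
$$
\eta(\nu)=\frac{\mathbb E[h(V)\rho(V)]}{\mathbb E[\rho(V)]},
\qquad
\Pr(\hat\nu=\nu)\ge\frac{n!}{(n+K-1)!}\,\mathbb E[\rho(V)],\tag{8}
$$
where the second statement is for decreasing $\nu$.

Let $x=\nu/n$ range over a compact subset of the open simplex. Uniformly in $x$,
$$
\mathbb EV_i=x_i+\frac{1-Kx_i}{n}+O(n^{-2}),\qquad
\operatorname{Cov}(V_i,V_j)=\frac{x_i(\delta_{ij}-x_j)}{n}+O(n^{-2}),
$$
and $\mathbb E|V-x|^3=O(n^{-3/2})$. The density of $V$ at $v$ is at most $(n+K)^{K-1}e^{-n\mathrm{KL}(x\|v)}$, so it is exponentially small outside any fixed neighbourhood of $x$.

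For smooth integrable $\phi$, Taylor's theorem therefore gives $\mathbb E\phi(V)=\phi(x)+\mathcal L\phi(x)/n+O(n^{-3/2})$, where
$$\mathcal L:=\sum_i(1-Kx_i)\partial_i+\tfrac12\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_i\partial_j .$$
This operator involves only derivatives tangent to the simplex. By (8),
$$
\eta(\nu)=h(x)+\frac{h_1(x)}{n}+O(n^{-3/2}),\qquad
h_1:=\mathcal Lh+\sum_{i,j}x_i(\delta_{ij}-x_j)\,\partial_ih\,\partial_j\log\rho .\tag{9}
$$
Both $h$ and $h_1$ are analytic and symmetric in $x_2,\dots,x_K$.

Let $\partial_\xi$ denote the derivative in the direction $\xi:=e_{K-1}-e_K$. Because $K\ge r+2$, this direction leaves the first $r$ coordinates fixed.

**Case 1: $\partial_\xi h$ or $\partial_\xi h_1$ is not identically zero.** Let $\phi=h$ if $\partial_\xi h\not\equiv0$, and let $\phi=h_1$ otherwise. By analyticity, $\partial_\xi\phi$ is bounded away from zero on some closed ball $U$ inside $\{x_1>\dots>x_K>0\}$. Choose $\delta>0$ and a smaller ball $U'$ such that $U'+t\xi\subset U$ for $0\le t\le\delta$.

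Pair each histogram $\nu\in nU'$ with $\nu':=\nu+\lfloor\delta n\rfloor\xi$. There is a constant $c>0$ such that the following hold for large $n$:

- There are at least $cn^{K-1}$ pairs, and each histogram occurs in at most two.
- The two histograms in a pair have the same $r$ leading counts.
- Each has probability at least $cn^{-(K-1)}$, by (8).
- We have $|\eta(\nu)-\eta(\nu')|\ge c/n$, by (9). When $\phi=h_1$, the terms in $h$ cancel exactly.
- We have $\epsilon(\nu)+\epsilon(\nu')\le1/2$, by Chebyshev's inequality for the selection counts, because the margin is bounded below on $U$.

Summing Lemma A.2 over the pairs gives $\liminf_nn^2L_{n,r}>0$.

**Case 2: $\partial_\xi h\equiv\partial_\xi h_1\equiv0$.** By symmetry, both functions are constant in every direction $e_i-e_j$ with $i,j\ge2$. They therefore depend only on $x_1$. Write $h=g(x_1)$. If $g$ is constant, the loss is zero.

Otherwise, $g'$ has isolated zeros. In the coordinates $x=(t,(1-t)w)$, formula (9) reads
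$$h_1=\mathcal Lh+t(1-t)\,g'(t)\,\partial_t\log\rho\big(t,(1-t)w\big).$$
Since $h_1$ and $\mathcal Lh$ depend only on $t$, so does $\partial_t\log\rho(t,(1-t)w)$. Thus $\rho(t,(1-t)w)$ is a function of $t$ times a function of $w$. The Jacobian $(1-t)^{K-2}$ depends only on $t$, so $\pi_{q,1}$ is independent of the normalized remainder.

The factor contributed by that remainder cancels between $y$ and $p$, leaving
$$
\eta(\nu)=\frac{\mathbb E\big[g(\pi_{q,1})\,\pi_{q,1}^{\nu_1}(1-\pi_{q,1})^{n-\nu_1}\big]}{\mathbb E\big[\pi_{q,1}^{\nu_1}(1-\pi_{q,1})^{n-\nu_1}\big]} .
$$
This depends only on $(n,\nu_1)$, so $L_{n,r}=0$ for every $n$.

**Upper bound.** Suppose that $h(x)=x_1$ and that $\rho$ is Lipschitz and bounded away from zero. Uniformly over all histograms, $V_1$ and $\rho(V)$ have variance $O(1/n)$. By (8) and the Cauchy–Schwarz inequality,
$$
\Big|\eta(\nu)-\frac{\nu_1+1}{n+K}\Big|=\frac{|\operatorname{Cov}(V_1,\rho(V))|}{\mathbb E\rho(V)}=O(1/n).
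$$
Taking $F(T_{n,r})=(\hat\nu_1+1)/(n+K)$ gives $L_{n,r}=O(n^{-2})$. ∎
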